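# WHEN A WEAK JUDGE CALIBRATES ITSELF: MINIMAX RATES FOR SEMANTIC ENTROPY UNDER AN UNKNOWN CHANNEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Semantic entropy is estimated from a judge's verdicts on pairs of $n$ sampled answers. The existing minimax rates assume that the judge's error rates are known. We remove that assumption. There are at most $K\ge3$ meanings, with $K$ fixed. Given the meanings, each pair is accepted independently, with probability $q+D$ within a meaning and $q$ across meanings. Both numbers are unknown, and the judge is weak: $\Delta\le D\le n^{-1/2}$ for a given $\Delta$ with $n\Delta^2\le10^{-4}$. Write $N_v=n^v\Delta^{2v-2}$. If the most likely meaning leads by a fixed small margin, the minimax squared risk from one unlabelled verdict graph is of order $\min\{1,\,N_{K+1}^{-1/(K-1)}+N_{2K}^{-1}\}$. For $\Delta=n^{-\gamma}$ with $\gamma>1/2$, it vanishes exactly when $\gamma<K/(2K-1)$. We determine the rate for every number $m$ of labelled calibration pairs, and show that dropping the margin adds a term $e^{-\Theta(m\Delta^2)}$. When $M$ prompts share the judge, no margin is needed: the worst-case average risk vanishes if and only if $N_K\to\infty$ and $M(n\Delta^2)^4+m\Delta^2\to\infty$. Finally, the law of the verdicts on four answers identifies every judge with $D\neq0$, for any number of meanings, provided at least two have positive probability. This answers a question of Allman, Matias and Rhodes (2011).

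## 1 INTRODUCTION

Semantic entropy is the Shannon entropy of the meanings of a language model's answers (Kuhn et al., 2023; Farquhar et al., 2024). The meanings are seen only through a judge that compares answers in pairs. Anonymous (2026) showed, for three meanings, that the entropy can be estimated even when the judge is too weak for the answers to be grouped. Yu & Liu (2026a) extended this to every fixed $K$.

Both estimators are given the judge's two acceptance rates. Measuring those rates requires pairs whose meanings are known, which is the information the judge was meant to supply. The calibration in Anonymous (2026) uses order $n^3\Delta^2$ labelled pairs. Near the recovery threshold $n\Delta^2\asymp1$, that is comparable to the number of verdicts. The same paper proves that uniform consistency fails when the background rate is unknown, and it leaves open the minimax problem in which calibration is part of the experiment.

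We solve that problem. The verdict graph carries information about its own judge, for two reasons. Equivalence is transitive, which ties the background rate to counts of subgraphs on four answers. And a meaning's probability is both its share of the answers and the size of its signal, which ties down the separation.

**Contributions.** The first three results assume a fixed bound $K\ge3$, conditionally independent verdicts and the weak regime of the abstract.

- We determine the minimax risk up to constants, jointly in $(n,\Delta,m)$, when the top meaning leads by a fixed small margin. On the whole simplex there is one more term, $e^{-\Theta(m\Delta^2)}$ (Theorems 1 and 2).
- With the margin and no labels, the consistency threshold is $\gamma=K/(2K-1)$. This exceeds $1/2$, so estimation below the recovery threshold survives the loss of the channel (Corollary 3).
- Unlabelled prompts can replace labels on the whole simplex. For consistency, $M$ prompts count as $M(n\Delta^2)^4$ and $m$ labelled pairs count as $m\Delta^2$ (Theorem 6).
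- For $K\ge3$, the affiliation model with at most $K$ groups is identifiable from $n$ vertices exactly when $n\ge\max\{K,4\}$, excluding a single group and equal rates (Theorem 5).

## 2 RELATED WORK

**The closest prior results.** With a known channel, Anonymous (2026) obtains the rate $\min\{1,N_3^{-1/2}\}$ for three meanings. Yu & Liu (2026a) obtain $\min\{1,N_K^{-1/(K-1)}\}$ when $n\Delta^2$ is polynomially small, and the threshold $K/(2K-2)$. They also show that the number of rare meanings sets the modulus of continuity of the entropy. We reuse their moduli and their least-favourable pair. Our exponential lower bound adds labels to the example in Proposition F.5 of Anonymous (2026). Later work treats known meaning-dependent channels (Yu & Liu, 2026b; Liu et al., 2026a), and unknown answer propensities on top of a known channel (Liu et al., 2026b).

**Identifiability and unknown error rates.** Our model is the affiliation model of Frank & Harary (1982). Allman et al. (2011) identify it for two groups, for known proportions and for uniform proportions. For general proportions on $K\ge3$ groups, they reduce the two rates to finitely many candidates using $K+1$ vertices, and leave uniqueness open. They also tabulate the four-vertex moments, from which our identities (2) can be checked. Chang et al. (2022) estimate unknown error rates of a noisy network from repeated observations of it. Here each pair is judged once.

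**Tools.** Fitting moments over the valid parameters follows Wu & Yang (2020). The integral formula for the entropy is due to Jozsa & Mitchison (2015). Our information bound uses the comparison with an erasure channel from the information-percolation method (Polyanskiy & Wu, 2020; see also Abbe & Boix-Adserà, 2020), applied here to two planted models. One step of the lower bound is the Markov–Stieltjes argument (Szegő, 1975, §3.41).

## 3 SETUP AND THE ESTIMATOR

**Model.** Fix $K\ge3$. Let $\Theta_K$ be the set of probability vectors with $\theta_1\ge\dots\ge\theta_K\ge0$, and let $\Theta_K(g)=\{\theta\in\Theta_K:\theta_1-\theta_2\ge g\}$. The meanings $Z_1,\dots,Z_n$ are i.i.d. from $\theta$, and $W_{ij}=\mathbf 1\{Z_i=Z_j\}$. Given $Z$, the verdicts are independent, with

$$A_{ij}\sim\mathrm{Bern}(q+DW_{ij}),\qquad i<j. \tag{1}$$

Put $p=q+D$. The judge is an unknown element of

$$\mathcal J=\{(q,D):\ \Delta\le D\le n^{-1/2},\ 0\le q\le1-D\}.$$

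We also observe $m\ge0$ labelled pairs of each kind. These are $m$ draws from $\mathrm{Bern}(p)$ and $m$ from $\mathrm{Bern}(q)$, independent of one another and of $A$, with sample means $\hat p$ and $\hat q$. The target is $H(\theta)=-\sum_c\theta_c\log\theta_c$, and

$$R^*(\Theta)=\inf_{\widehat H}\ \sup_{\theta\in\Theta,\ (q,D)\in\mathcal J}\mathbb E\big(\widehat H-H(\theta)\big)^2 .$$

The three scales are

$$\delta=n\Delta^2,\qquad N_v=n\delta^{v-1},\qquad \mu=m\Delta^2 .$$

For a vector $x$, write $P_v(x)=\sum_cx_c^v$. Let $e(x)=(e_1,\dots,e_K)$ be its elementary symmetric polynomials, and let $\|\cdot\|$ be the maximum norm. Constants $c,C>0$ depend only on $K$, and on $g$ where it appears. They may change from line to line.

**Transitivity exposes the background rate.** For a graph $F$ without isolated vertices, put

$$h_F(\theta;a,b)=\mathbb E\prod_{e\in F}(a+bW_e),\qquad h_F(\theta)=h_F(\theta;0,1).$$

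If $F$ is connected with $v$ vertices, then $h_F(\theta)=P_v(\theta)$. We name seven graphs:

- the *wedge* (two adjacent edges) and the *pair* (two disjoint edges);
- the *claw*, the *path* and the *triangle*, with three edges each;
- the *square* and the *paw* (a triangle with a pendant edge).

With $V=P_3-P_2^2\ge0$ and $U=P_3-P_4\ge0$, their moments at $(\theta;a,b)$ satisfy

$$\begin{aligned}h_{\rm wedge}-h_{\rm pair}&=b^2V,& h_{\rm claw}-h_{\rm path}&=a\,b^2V,\\ h_{\rm triangle}-h_{\rm path}&=b^3U+ab^2V,& h_{\rm paw}-h_{\rm square}&=a\,(b^3U+ab^2V).\end{aligned}\tag{2}$$

Appendix A.1 lists the expansions. In each row, the second difference is $a$ times the first.

**The estimator.** Let $T_F(x)$ be the average of $\prod_{e\in F}(A_{\iota(e)}-x)$ over all injections $\iota$ of the vertices of $F$ into $[n]$. Write $|F|$ for the number of edges. Let $\mathcal F$ consist of the pair, the path, and the stars with $1,\dots,2K-1$ edges. The discrepancy of a candidate $\vartheta=(\theta,q,D)$ is

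$$\Xi(\vartheta)=\max\Big\{\max_{F\in\mathcal F}n^{(|F|+1)/2}\big|T_F(q)-D^{|F|}h_F(\theta)\big|,\ \sqrt m\,|\hat q-q|,\ \sqrt m\,|\hat p-p|\Big\}.$$

The last two terms are omitted when $m=0$.

**Algorithm 1** (joint moment fit).

1. With a margin $g$, take $\mathcal P=\Theta_K(g)\times\mathcal J$.
2. Without a margin, take $\mathcal P=\{\vartheta\in\Theta_K\times\mathcal J:|q-\hat q|+|p-\hat p|\le\kappa\Delta\}$, with $\kappa=\kappa(K)$ from Proposition A.4. In this case return $0$ if $m=0$ or $\mathcal P$ is empty.
3. Minimize $\Xi$ over $\mathcal P$ and return the entropy of the fitted $\theta$.

**A non-asymptotic upper bound.** Put $\psi_0(x)=1/x$, $\psi_1(x)=\log^2(\mathrm e+x)/x$, and $\psi_r(x)=x^{-1/r}$ for $r\ge2$. Define

$$\Psi=\min\Big\{1,\ N_K^{-1/(K-1)}+\sum_{r=0}^{K-1}\psi_r\big(N_{2K-r}+\mu\big)\Big\}. \tag{3}$$

**Theorem 1** (proved in Appendix A). *Let $K\ge3$, $n\ge2K$, $\delta\le1$, $m\ge0$ and $0<g\le1$. The risk of Algorithm 1 with margin $g$ is at most $C\Psi$ on $\Theta_K(g)\times\mathcal J$. Without a margin, it is at most $C(\Psi+e^{-c\mu})$ on $\Theta_K\times\mathcal J$.*

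## 4 THE MINIMAX RATE

### 4.1 THE RATE

**Theorem 2** (proved in Appendix C). *For every $K\ge3$ there is $g_K>0$ such that, for $n\ge2K$, $\delta\le10^{-4}$, $m\ge0$ and $0<g\le g_K$,*

$$c\,\Psi\le R^*(\Theta_K(g))\le C\,\Psi,\qquad c\,(\Psi+e^{-C\mu})\le R^*(\Theta_K)\le C\,(\Psi+e^{-c\mu}).$$

The first term of (3) is the known-judge rate. The sum is the price of not knowing the judge, and its $r$-th term comes from distributions with $r$ rare meanings.

**Corollary 3** (no labels; proved in Appendix C). *Under the hypotheses of Theorem 2 with $m=0$,*

$$R^*(\Theta_K(g))\asymp\min\big\{1,\ N_{K+1}^{-1/(K-1)}+N_{2K}^{-1}\big\}.$$

*For $\Delta=n^{-\gamma}$ with $\gamma>1/2$, this tends to zero if and only if $\gamma<K/(2K-1)$.*

For three meanings, the risk is of order $n^{-(2-3\gamma)}$ on $(1/2,4/7]$ and $n^{-(6-10\gamma)}$ on $[4/7,3/5)$. The threshold moves from $3/4$ to $3/5$. Throughout this range, a judge with $D=\Delta$ allows no grouping that beats the majority rule asymptotically (Anonymous, 2026, Proposition 8).

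**Corollary 4** (proved in Appendix C). *Along sequences with $\delta\to0$ and $N_K\to\infty$, we have $R^*(\Theta_K)=O(N_K^{-1/(K-1)})$ if and only if $m$ is at least of order $n^K\Delta^{2K-4}$.*

So the $n^3\Delta^2$ labelled pairs that Anonymous (2026) shows to be sufficient for the known-judge rate at $K=3$ are also necessary for it.

### 4.2 WHERE THE EXPONENTS COME FROM

This subsection outlines the proofs.

**The background rate is cheap.** Let $a$ be the error in $q$, in units of $D$. By (2), trees on four answers measure $aV$. When $V$ is small, $a$ is poorly determined. But after a rescaling, its effect on the degree moments is itself only of order $aV$. In fact, the pairs that give the bound $c\Psi$ all have $q=1/2$, so revealing $q$ would not improve the rate on $\Theta_K(g)$.

**The separation is expensive.** Multiplying $D$ by $\lambda$ multiplies the moment of a tree on $v$ answers by $\lambda^{v-1}$. We therefore ask how many of the equations

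$$P_v(\theta)=\lambda^{v-1}P_v(\theta'),\qquad v=2,3,\dots, \tag{4}$$

can hold when $\lambda$ is close to $1$ and different from it. For a given $\theta$, counting parameters suggests that they stop at $v=K$. But $\theta$ can be chosen too.

**The hardest distributions are their own quadrature nodes.** To first order in $\lambda-1$, (4) asks for a quadrature rule with nodes $\theta_c$ for the weight $\nu_\theta(t)=\#\{c:\theta_c>t\}$. Such a rule has the highest degree of exactness when the nodes are the Gauss–Radau nodes of that weight. The weight depends on the nodes, so this is a fixed-point problem, and Brouwer's theorem solves it. With $r$ rare meanings, (4) then holds for all $v<2K-r$. An explicit test polynomial shows that $v=2K-r$ always detects $\lambda$.

**From moments to indistinguishability.** The verdict graph is less informative than a stronger judge called on a random set of pairs of density $O(\Delta^2)$. For small $\delta$, those pairs form a subcritical graph. Its components are independent and almost all are trees, so only trees on at least $2K-r$ answers matter.

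## 5 CALIBRATION WITHOUT A MARGIN

### 5.1 FOUR ANSWERS IDENTIFY THE JUDGE

**Theorem 5** (proved in Appendix D). *Consider (1) with any $p\ne q$ in $[0,1]$, and with $\theta$ not a point mass.*

1. *For any finite or countable set of meanings, the law of the six verdicts on four answers determines $(q,p)$. This remains true if $\theta$ is random, with an unknown law that is not concentrated on point masses.*
2. *Let $K\ge3$. The law of the verdicts on $n$ answers determines $(\theta,q,p)$ for all such parameters with $\theta\in\Theta_K$ if and only if $n\ge\max\{K,4\}$.*

### 5.2 UNLABELLED PROMPTS REPLACE LABELS

Suppose $M$ prompts have arbitrary distributions $\theta^{(1)},\dots,\theta^{(M)}\in\Theta_K$ and share one judge in $\mathcal J$. We observe an independent graph on $n$ answers for each prompt, together with the labelled pairs. Let $R_M^*$ be the minimax risk for the loss $M^{-1}\sum_l(\widehat H_l-H(\theta^{(l)}))^2$.

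**Theorem 6** (proved in Appendix D). *For $K\ge3$, $n\ge2K$, $\delta\le10^{-4}$, $M\ge1$ and $m\ge0$,*

$$c\min\{1,N_K^{-1/(K-1)}\}+c\,e^{-C(M\delta^4+\mu)}\ \le\ R_M^*\ \le\ C\Big(\frac1{N_K}+\frac1{M\delta^4+\mu}\Big)^{1/(K-1)}.$$

*In particular, $R_M^*\to0$ if and only if $N_K\to\infty$ and $M\delta^4+\mu\to\infty$. If $M\delta^4\ge N_K$, the known-judge rate is attained with no labels.*

The fourth power comes from the uniform distributions on two and on three meanings. With suitable judges they agree on every tree and on the triangle, so a cycle through at least four answers is needed to separate them.

## 6 CONCLUSION

A weak judge need not be calibrated on labelled data. One prompt with a leading meaning suffices, at the cost of moving the threshold from $K/(2K-2)$ to $K/(2K-1)$. Enough unlabelled prompts remove both that cost and the margin.

**Limitations.** Verdicts are conditionally independent, with two rates shared by all meanings and prompts. The risk bounds assume $D\le n^{-1/2}$, and the estimator is given $K$, $\Delta$ and the margin if it uses one. The constants are not evaluated, and those in the exponent of $e^{-\Theta(\mu)}$ are not matched. Theorem 6 gives the exact threshold, but not the exact rate for every $M$. The paper contains no experiments.

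## A PROOFS FOR THE UPPER BOUND

Throughout the appendices, write

$$\chi_x(t)=\prod_c(t-x_c),\qquad \varphi_\theta(u)=\prod_c(u+\theta_c),\qquad \nu_x(t)=\#\{c:x_c>t\}.$$

Put $\omega_0(x)=x$, $\omega_1(x)=x\log(\mathrm e+1/x)$, and $\omega_r(x)=x^{1/r}$ for $r\ge2$. These functions are increasing. They satisfy $\omega_r(\xi x)\le\xi\omega_r(x)$ for $\xi\ge1$, and $\omega_r(x^{-1/2})^2\asymp\psi_r(x)$.

### A.1 Moment identities and variances

Expand $h_F(\theta;a,b)$ over subsets of edges. A subset whose components have $v_1,v_2,\dots$ vertices has moment $P_{v_1}P_{v_2}\cdots$. This gives

$$\begin{aligned}
h_{\rm wedge}&=a^2+2abP_2+b^2P_3,\qquad h_{\rm pair}=a^2+2abP_2+b^2P_2^2,\\
h_{\rm claw}&=a^3+3a^2bP_2+3ab^2P_3+b^3P_4,\\
h_{\rm path}&=a^3+3a^2bP_2+ab^2(2P_3+P_2^2)+b^3P_4,\\
h_{\rm triangle}&=a^3+3a^2bP_2+3ab^2P_3+b^3P_3,\\
h_{\rm paw}&=a^4+4a^3bP_2+a^2b^2(5P_3+P_2^2)+ab^3(P_3+3P_4)+b^4P_4,\\
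h_{\rm square}&=a^4+4a^3bP_2+a^2b^2(4P_3+2P_2^2)+4ab^3P_4+b^4P_4 .
\end{aligned}$$

Subtracting yields (2).

**Lemma A.1.** *Let $0<D\le n^{-1/2}$, and let $F$ have $k$ edges and at most $2K\le n$ vertices. Then $\mathbb ET_F(q)=D^kh_F(\theta)$. The variance of $T_F(q)$ is at most $Cn^{-k-1}$ if $F$ is a forest, and at most $Cn^{-k}$ if $F$ has one cycle.*

*Proof.* Write $A_e-q=DW_e+\eta_e$. Given $Z$, the $\eta_e$ are independent, centred and bounded by $1$. Then $T_F(q)=\sum_{S\subseteq F}D^{k-|S|}B_S$, where $B_S$ is the average over $\iota$ of $\prod_{e\in S}\eta_{\iota(e)}\prod_{e\notin S}W_{\iota(e)}$.

The term $B_\emptyset$ has mean $h_F(\theta)$. Its variance is $O(1/n)$, because summands on disjoint vertex sets are independent.

For $S\ne\emptyset$ the summands are centred, and two of them are uncorrelated unless $\iota(S)=\iota'(S)$. If $S$ touches $v(S)$ vertices, this happens for a fraction $O(n^{-v(S)})$ of the pairs $(\iota,\iota')$. Hence $D^{2(k-|S|)}\mathbb EB_S^2\le Cn^{-k+|S|-v(S)}$. Finally, $v(S)\ge|S|+1$ in a forest, and $v(S)\ge|S|$ in a graph with one cycle. ∎

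### A.2 Two facts about polynomials

Choose $c_K\in(0,1]$ so that every monic polynomial of degree at most $2K$ has $L^1$ norm at least $c_K$ on every interval of length $1/(2K)$. Call a coordinate *rare* if it is below $\kappa_0=c_K/(2K)$. Since $\theta_1\ge1/K$, at most $K-1$ coordinates are rare.

The first lemma is known (Jozsa & Mitchison, 2015; Yu & Liu, 2026a). We include its proof.

**Lemma A.2.** *For $\theta,\theta'\in\Theta_K$,*

$$H(\theta)-H(\theta')=\int_0^\infty\log\frac{\varphi_\theta(u)}{\varphi_{\theta'}(u)}\,du. \tag{5}$$

*If $\theta$ has at most $r\le K-1$ rare coordinates, then $|H(\theta)-H(\theta')|\le C\omega_r(\|e(\theta)-e(\theta')\|)$.*

*Proof.* For $t\in[0,1]$ and $Y\to\infty$,

$$\int_0^Y\log(u+t)\,du=Y\log Y-Y+t(1+\log Y)-t\log t+O(1/Y).$$

Summing over the coordinates of each vector and subtracting gives (5).

Let $\rho=\|e(\theta)-e(\theta')\|$. As $H$ is bounded, we may assume $\rho\le\kappa_0^K/2$. Then $e_{K-r}\ge\kappa_0^K/2$ for both vectors, so both polynomials are at least $\max\{cu^r,u^K\}$. They differ by at most $K\rho\max\{1,u\}^{K-2}$. So (5) is at most $K\rho+\int_0^1\log(1+C\rho u^{-r})\,du\le C\omega_r(\rho)$ in absolute value. ∎

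**Lemma A.3** (the test polynomial). *Let $\theta\in\Theta_K$ have exactly $r$ rare coordinates. There is a polynomial $G$ of degree $2K-r$, with $G(0)=0$ and coefficients bounded by $C$, such that for all $x\in[0,2]^K$,*

$$\Big|\sum_cG(\theta_c)\Big|\ge c,\qquad \Big|\sum_cG(x_c)-\sum_cG(\theta_c)\Big|\le C\|e(x)-e(\theta)\|^2 .$$

*Proof.* Put $L(t)=\prod_{c=2}^{K-r}(t-\theta_c)$ and $G(t)=\int_0^t\chi_\theta L$. Then $\sum_cG(\theta_c)=\int_0^{\theta_1}\nu_\theta\chi_\theta L$, and

$$\chi_\theta(t)L(t)=(t-\theta_1)\,L(t)^2\prod_{c>K-r}(t-\theta_c).$$

This is non-positive on $[\kappa_0,\theta_1)$, an interval of length at least $1/(2K)$ on which $\nu_\theta\ge1$. That interval contributes at most $-c_K$. The interval $[0,\kappa_0]$ contributes at most $K\kappa_0=c_K/2$. This proves the first bound.

For the second, we may assume $\rho=\|e(x)-e(\theta)\|$ is small. On the circle $|t|=3$, the function $(\chi_x-\chi_\theta)/\chi_\theta$ is then $O(\rho)$ and at most $1/2$ in modulus. The residue theorem and integration by parts give

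$$\sum_cG(x_c)-\sum_cG(\theta_c)=-\frac1{2\pi i}\oint\chi_\theta L\log\frac{\chi_x}{\chi_\theta}=-\frac1{2\pi i}\oint L\,(\chi_x-\chi_\theta)+O(\rho^2).$$

The last integrand is a polynomial, so its integral is zero. ∎

### A.3 Two candidates that fit have close entropies

**Proposition A.4.** *There is $\kappa=\kappa(K)>0$ with the following property. Let $n\ge2K$ and $\delta\le1$, and fix the data. Let $\vartheta=(\theta,q,D)$ and $\vartheta'=(\theta',q',D')$ in $\Theta_K\times\mathcal J$ both have discrepancy at most $\xi$, where $\xi\ge1$. Suppose that either*

*(a) $\theta,\theta'\in\Theta_K(g)$, or*

*(b) $|q-q'|+|p-p'|\le2\kappa\Delta$.*

*Then $|H(\theta)-H(\theta')|\le C\xi\sqrt\Psi$.*

*Proof.* Put $s_v=\xi N_v^{-1/2}$, $\ell=\xi\mu^{-1/2}\in(0,\infty]$ and $\beta_v=\min\{s_v,\ell\}$. Both sequences are non-decreasing in $v$, and $\beta_v\le\sqrt2\,\xi(N_v+\mu)^{-1/2}$. Since $H$ is bounded, it suffices to prove

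$$|H(\theta)-H(\theta')|\le C\omega_{K-1}(s_K)+C\max_{0\le r<K}\omega_r(\beta_{2K-r}). \tag{6}$$

For the same reason, we may assume $s_K,\beta_{2K}\le c_0$ for a small constant $c_0$. By symmetry, assume $D'\le D$. Set $a=(q'-q)/D$ and $b=D'/D\in(0,1]$. Primes mark quantities computed from $\theta'$.

*Step 1 (comparing moments).* Let $F\in\mathcal F$ have $k$ edges. Every non-empty edge subset of $F$ is again in $\mathcal F$. With $T_\emptyset=1$,

$$T_F(q)=\sum_{S\subseteq F}(q'-q)^{k-|S|}\,T_S(q').$$

Divide by $D^k$. For $S\neq\emptyset$, the quantity $D^{-|S|}T_S(q')$ differs from $b^{|S|}h_S(\theta')$ by at most

$$\xi n^{-1/2}(\sqrt nD)^{-|S|}\le\xi n^{-1/2}(\sqrt nD)^{-k}=s_{k+1}(\Delta/D)^k\le s_{k+1}b^k .$$

The same bound holds for $D^{-k}T_F(q)-h_F(\theta)$. For a single edge this gives $|P_2-a-bP_2'|\le2s_2$, so $|a|\le2$. Consequently

$$|h_F(\theta)-h_F(\theta';a,b)|\le Cs_{k+1}b^k. \tag{7}$$

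*Step 2 (removing the background rate).* The claw and the path have the same $h_F(\theta)$. So (2) and (7) give $|a|b^2V'\le Cs_4b^3$. The labelled pairs give $|a|\le2\ell$. Hence $|a|V'\le C\beta_4$.

Put $\lambda=b+a/P_2'$. Since $|\lambda P_2'-P_2|\le2s_2$ and $P_2,P_2'\in[1/K,1]$, we have $\lambda\in[1/(2K),2K]$.

Let $Y=\theta'_Z$ with $Z\sim\theta'$. It has mean $P_2'$ and variance $V'$. For the star with $k$ edges, $h_F(\theta';a,b)=\mathbb E(a+bY)^k$, while $\mathbb E(\lambda Y)^k=\lambda^kP'_{k+1}$. Now

$$a+bY=\lambda P_2'+b(Y-P_2'),\qquad \lambda Y=\lambda P_2'+\lambda(Y-P_2').$$

Expand both $k$-th moments binomially. The terms of order $0$ and $1$ agree, and $|\mathbb E(Y-P_2')^i|\le V'$ for $i\ge2$. So the two moments differ by at most $C|b-\lambda|V'\le C\beta_4$. With (7),

$$|P_v(\theta)-\lambda^{v-1}P_v(\theta')|\le C(s_v+\beta_4),\qquad 1\le v\le2K. \tag{8}$$

Also $\lambda-1=(p'-p)/D+a(1/P_2'-1)$, so

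$$|\lambda-1|\le K\big(|p-p'|+|q-q'|\big)/\Delta\le4K\ell. \tag{9}$$

*Step 3 ($\lambda$ is near one).* Let $\kappa_1=\kappa_1(K)\le1/2$ be the constant fixed in Step 4. We claim that $|\lambda-1|\le\kappa_1$. In case (b), this follows from (9) with $\kappa=\kappa_1/(2K)$. In case (a) it follows from (9) if $\ell\le c_0$. Otherwise $s_{2K}\le c_0$, and all the differences in (8) are at most $Cc_0$.

Suppose those differences all vanish. Consider the measure with mass $\theta_c$ at $\theta_c$ for each $c$, and the measure with mass $\theta'_c$ at $\lambda\theta'_c$ for each $c$. They have at most $K$ atoms each and share their moments of orders $0,\dots,2K-1$, so they coincide. By the margin, the rightmost atom comes from a single coordinate of each vector. Its location gives $\theta_1=\lambda\theta_1'$ and its mass gives $\theta_1=\theta_1'$. Thus $\lambda=1$.

By compactness of $\Theta_K(g)^2\times[1/(2K),2K]$, the largest difference in (8) is therefore bounded below where $|\lambda-1|\ge\kappa_1$. Taking $c_0$ small proves the claim.

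*Step 4 (how near).* Put $x=\lambda\theta'\in[0,2]^K$. By (8), $|P_v(x)-\lambda P_v(\theta)|\le C(s_v+\beta_4)$. Newton's identities give

$$\rho:=\|e(x)-e(\theta)\|\le C(|\lambda-1|+s_K+\beta_4).$$

Let $\theta$ have exactly $r$ rare coordinates, and take $G$ from Lemma A.3. It has no constant term, and its degree is $2K-r\ge K+1\ge4$. Hence

$$\Big|\sum_cG(x_c)-\lambda\sum_cG(\theta_c)\Big|\le Cs_{2K-r}.$$

The two bounds of Lemma A.3 now give

$$|\lambda-1|\le C(s_{2K-r}+\rho^2)\le C_1s_{2K-r}+C_1|\lambda-1|^2,$$

where $C_1\ge1$ depends only on $K$. Take $\kappa_1=1/(2C_1)$ and absorb the last term. Together with (9), this gives $|\lambda-1|\le C\beta_{2K-r}$.

*Step 5 (the entropy).* Since $e_k(\theta')=\lambda^{-k}e_k(x)$, we get $\|e(\theta')-e(\theta)\|\le C(s_K+\beta_{2K-r})$. Apply Lemma A.2. As $K\ge3$ and $s_K\le1$, we have $\omega_r(s_K)\le C\omega_{K-1}(s_K)$, and (6) follows. ∎

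### A.4 Proof of Theorem 1

Let $\vartheta$ be the true parameter, and put $\xi=\max\{1,\Xi(\vartheta)\}$. Lemma A.1 gives $\mathbb E\xi^2\le C$. Whenever $\vartheta\in\mathcal P$, the minimizer also has discrepancy at most $\xi$, and Proposition A.4 bounds the squared error by $C\xi^2\Psi$.

With a margin, $\vartheta\in\mathcal P$ always holds. Without one, the claim is trivial for $m=0$. For $m\ge1$, Hoeffding's inequality gives $\mathbb P(\vartheta\notin\mathcal P)\le4e^{-\kappa^2\mu/2}$, and the squared error never exceeds $\log^2K$. ∎

## B AN INFORMATION BOUND FOR TWO PLANTED MODELS

Consider parameters whose rates $q$ and $p$ lie in $[\frac12-2\Delta,\frac12+2\Delta]$. Put

$$y_e=\frac{q+DW_e-1/2}{2\Delta}\in[-1,1],\qquad \bar y_F=\mathbb E\prod_{e\in F}y_e .$$

For two such parameters, let $d_v$ be the maximum of $|\bar y_F-\bar y'_F|$ over trees $F$ with at most $v$ vertices.

**Lemma B.1.** *If $\delta\le10^{-4}$, the Kullback–Leibler divergence between the two laws of $A$ is at most*

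$$\sum_{v=2}^n5000^v\,N_v\,d_v^2+C\delta^3 .$$

*If $d_3=0$ and the triangle moments agree, then $\delta^3$ may be replaced by $\delta^4$.*

*Proof.* Write $\mathrm{KL}(\cdot)$ for the divergence between the laws of a random element under the two parameters.

*Step 1 (a common channel).* Given $Z$, let $X_e\in\{\pm1\}$ be independent with means $y_e/2$. Given $X$, draw $A_e\sim\mathrm{Bern}(\frac12+4\Delta X_e)$ independently. This reproduces (1), and the second stage is the same under both parameters.

Suppose two laws of $X_e$ give $+1$ the probabilities $s$ and $s'$. The resulting means of $A_e$ lie in $[\frac14,\frac34]$ and differ by $8\Delta|s-s'|$. By the $\chi^2$ bound and Pinsker's inequality, their divergence is at most

$$\tfrac{16}3\cdot64\Delta^2(s-s')^2\le\eta\,\mathrm{KL}(\mathrm{Bern}(s)\,\|\,\mathrm{Bern}(s')),\qquad \eta:=200\Delta^2<1 .$$

*Step 2 (erasures).* Let $\tilde X_e$ equal $X_e$ with probability $\eta$ and an erasure symbol otherwise, independently over $e$. Let $O$ collect, for each other pair $f$, one of $A_f$ and $\tilde X_f$. Apply Step 1 to the conditional laws of $X_e$ given $O$. By the chain rule,

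$$\mathrm{KL}(O,A_e)\le\mathrm{KL}(O)+\eta\,\mathrm{KL}(X_e\mid O)=\mathrm{KL}(O,\tilde X_e).$$

Replacing the pairs one at a time gives $\mathrm{KL}(A)\le\mathbb E_\Gamma\,\mathrm{KL}((X_e)_{e\in\Gamma})$, where $\Gamma$ is an Erdős–Rényi graph with edge probability $\eta$. Distinct components of $\Gamma$ involve disjoint sets of labels, so their divergences add.

*Step 3 (tree components).* On a component with $k$ edges, a sign pattern $\sigma$ has probability

$$2^{-k}\sum_S2^{-|S|}\,\bar y_S\prod_{e\in S}\sigma_e\ \in\ [4^{-k},(3/4)^k],$$

where $S$ runs over the edge subsets. On a tree with $v$ vertices, each $\bar y_S$ is a product of at most $v$ tree moments in $[-1,1]$. The two probabilities of $\sigma$ therefore differ by at most $vd_v$, and the $\chi^2$ divergence is at most $8^vv^2d_v^2$.

The expected number of such components is at most $\binom nvv^{v-2}\eta^{v-1}\le(200\mathrm e)^vN_v/v^2$. Since $1600\mathrm e<5000$, this gives the sum.

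*Step 4 (components with a cycle).* Such a component on $v\ge3$ vertices contains a spanning tree and one more edge. The expected number of them is at most $\binom nvv^v\eta^v\le(200\mathrm e\delta)^v$. By the range of the pattern probabilities, each contributes at most $\binom v2\log3$. The total is $O(\delta^3)$, and the total over $v\ge4$ is $O(\delta^4)$. Under the extra hypothesis, a triangle has the same law under both parameters and contributes nothing. ∎

## C PROOF OF THE MATCHING LOWER BOUND

### C.1 The least-favourable pairs

**Lemma C.1.** *There are $\tau_0\in(0,1)$ and $g_K>0$ such that the following holds for all $\tau\in(0,\tau_0]$. Let either*

*(a) $0\le r\le K-1$, $\lambda=1+\tau$ and $v_*=2K-r$; or*

*(b) $r=K-1$, $\lambda=1$ and $v_*=K$.*

*Then there are $\theta,\theta'\in\Theta_K(g_K)$ such that:*

1. *$P_v(\theta)=\lambda^{v-1}P_v(\theta')$ for all $v<v_*$;*
2. *$|P_v(\theta)-\lambda^{v-1}P_v(\theta')|\le C2^v\tau$ for all $v$;*
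3. *$|H(\theta)-H(\theta')|\ge c\,\omega_r(\tau)$.*

*Proof.* We treat (a) first. Put $j=K-r$, and consider the unnormalized vector

$$z=(1,z_2,\dots,z_j,\ r\varepsilon,\dots,2\varepsilon,\varepsilon),\qquad (z_2,\dots,z_j)\in\mathcal Z:=\{1\ge z_2\ge\dots\ge z_j\ge0\}.$$

Take $\varepsilon=B\tau^{1/r}$ if $r\ge1$, where $B$ is a large constant, and $\varepsilon=0$ if $r=0$. We fix $B$ first and then take $\tau_0$ small enough to make $\varepsilon$ small. The constants in the $O(\cdot)$ terms below do not depend on $B$.

*Step 1 (the equations).* Let

$$f(\zeta)=\prod_c(1-z_c\zeta)=\exp\Big(-\sum_{v\ge1}P_v(z)\,\zeta^v/v\Big).$$

Define $x\in\mathbb C^K$ by letting $\prod_c(1-x_c\zeta)$ be the Taylor polynomial of $f^\lambda$ of order $K$. Then $e(x)=e(z)+O(\tau)$. Taking logarithms shows that $P_v(x)=\lambda P_v(z)$ for all $v<K+j=v_*$, provided that

$$[\zeta^{K+1+i}]\,f^\lambda=0,\qquad 0\le i\le j-2. \tag{10}$$

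Each coefficient of $f^\lambda$ is a polynomial in $(z,\tau)$, and $f^\lambda=f+\tau f\log f+O(\tau^2)$ coefficientwise.

We compute the middle term at $\varepsilon=0$. There $f$ has degree at most $j$, and $\chi_z(t)=t^r(t-1)L(t)$ with $L(t)=\prod_{c=2}^j(t-z_c)$. Also

$$\log f(\zeta)=-\int_0^1\nu_z(t)\,\frac{\zeta}{1-t\zeta}\,dt .$$

For $v\ge j+1$, the coefficient of $\zeta^v$ in $f(\zeta)\zeta/(1-t\zeta)$ is $t^{v-1}f(1/t)=t^{v-K-1}\chi_z(t)$. Define the weight

$$w_z(t)=\#\{c\le j:z_c>t\}\ t^r(1-t),\qquad t\in[0,1].$$

We obtain, for $j+1\le v\le2K$,

$$\tau^{-1}[\zeta^v](f^\lambda-f)=\int_0^1t^{v-K-1}L\,w_z\,dt-E_v. \tag{11}$$

Here $E_v$ is a polynomial in $(z_2,\dots,z_j,\varepsilon,\tau)$ that vanishes at $\varepsilon=\tau=0$. So $E_v=O(\varepsilon+\tau)$ uniformly on $\mathcal Z$. Since $f$ has degree at most $K$, (10) becomes

$$\int_0^1t^iL\,w_z\,dt=E_{K+1+i},\qquad 0\le i\le j-2. \tag{12}$$

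*Step 2 (a fixed point).* Let $L_z$ be the monic orthogonal polynomial of degree $j-1$ for $w_z$. If $j=1$, then $L=L_z=1$ and there is nothing to solve.

Otherwise, for each point of $\mathcal Z$, let $\tilde L_z$ be the monic polynomial of degree $j-1$ that solves the linear system (12) in place of $L$. The Gram matrix of this system is continuous in $z$. It is uniformly positive definite, because $w_z\ge t^r(1-t)$. So $\tilde L_z$ is unique and continuous in $z$, and $\tilde L_z=L_z+O(\varepsilon+\tau)$.

The zeros of an orthogonal polynomial are simple and interior to the interval (Szegő, 1975, Theorem 3.3.1). By compactness of $\mathcal Z$, those of $L_z$ are separated from one another, and from $0$ and $1$, by a constant. For small $\varepsilon$ and $\tau$, the zeros of $\tilde L_z$ are therefore real and separated in the same way.

Sending a point of $\mathcal Z$ to the ordered zeros of $\tilde L_z$ is thus a continuous map of the compact convex set $\mathcal Z$ into itself. By Brouwer's theorem it has a fixed point. There $L=\tilde L_z$, so (10) holds, and the points $1,z_2,\dots,z_j,0$ are separated by a constant.

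*Step 3 (two probability vectors).* Evaluate $\chi_z$ at $0$, at the midpoints between consecutive coordinates of $z$, and at $2$. These $K+1$ values alternate in sign. Their moduli are at least $c\varepsilon^r=cB^r\tau$ if $r\ge1$, and at least $c$ if $r=0$.

Since $\chi_x-\chi_z=O(\tau)$, the polynomial $\chi_x$ has the same signs once $B$ is large and $\tau_0$ is small. So its $K$ roots are positive, with one between each two consecutive test points. Order them decreasingly. For $c\le j$, the root $z_c$ is separated from the others by a constant, so $x_c=z_c+O(\tau)$.

Put $\theta=z/P_1(z)$ and $\theta'=x/(\lambda P_1(z))$. Both lie in $\Theta_K(g_K)$ for a constant $g_K>0$, and claim 1 holds. Also $e(\theta')-e(\theta)=O(\tau)$. The formula

$$P_v(\theta)=\frac1{2\pi i}\oint_{|t|=2}t^v\,\frac{\partial_t\chi_\theta(t)}{\chi_\theta(t)}\,dt$$

gives $|P_v(\theta)-P_v(\theta')|\le C2^v\tau$. Since $\lambda^{v-1}-1\le2^v\tau$, claim 2 follows.

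*Step 4 (the entropy gap for $r\ge1$).* Write $\varphi_{\theta'}-\varphi_\theta=\tau J$. The polynomial $J$ has degree at most $K-2$ and bounded coefficients. As $K\ge j+1$, (11) applies with $v=K$. Together with $e_K(x)=O(\varepsilon+\tau)$, it gives

$$|J(0)|=P_1(z)^{-K}\Big|\int_0^1t^{-1}L_z\,w_z\,dt\Big|+O(\varepsilon+\tau).$$

The polynomial $(L_z(t)-L_z(0))/t$ is orthogonal to $L_z$. So the integral equals $L_z(0)^{-1}\int_0^1t^{-1}L_z^2w_z\,dt$, whose modulus is at least $c$. Hence $J$ has constant sign and $|J|\ge c$ on a fixed interval $[0,u_0]\subset[0,1]$.

We have $\varphi_\theta(u)\asymp(u+\varepsilon)^r$ on $[0,1]$, and $\varphi_\theta(u)\ge u^K$ everywhere. So $\tau|J|/\varphi_\theta\le1/2$ on $[0,\infty)$ once $B$ is large and $\tau_0$ is small. This fixes $B$. By (5),

$$|H(\theta')-H(\theta)|\ge c\tau\int_0^{u_0}\frac{du}{(u+\varepsilon)^r}-C\tau .$$

The first term is of order $\tau\log(1/\tau)$ for $r=1$, and of order $\tau^{1/r}$ for $r\ge2$. This proves claim 3.

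*Step 5 (the entropy gap for $r=0$).* Write $\lambda\theta'_c=\theta_c+\tau u_c$, so that $|u_c|\le C$ and $\sum_cu_c=1$. Let $\pi$ be a polynomial of degree at most $2K-2$ with bounded coefficients, and let $G(t)=\int_0^t\pi$. Claim 1 gives $\sum_cG(\lambda\theta'_c)=\lambda\sum_cG(\theta_c)$. Expanding the left side,

$$\sum_cu_c\,\pi(\theta_c)=\int_0^1\nu_\theta\,\pi\,dt+O(\tau). \tag{13}$$

Fix $1\le i<K$. Take the Hermite interpolant with $\pi(\theta_c)=\mathbf 1\{c\le i\}$ for all $c$, and $\pi'(\theta_c)=0$ for $c\ne i+1$. Its coefficients are bounded because the nodes are separated.

The derivative $\pi'$ has $K-1$ prescribed zeros. By Rolle's theorem it has $K-2$ more, one between each two adjacent nodes with equal values. Its degree is at most $2K-3$, so these are all its zeros and they are simple. Hence $\pi$ increases on $[\theta_{i+1},\theta_i]$, and its local maxima are exactly the nodes other than $\theta_{i+1}$. It follows that $\pi(t)\le\mathbf 1\{t>\theta_{i+1}\}$ for all $t$.

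Now (13) gives $\sum_{c\le i}u_c\le\sum_{c\le i}(\theta_c-\theta_{i+1})+O(\tau)$. Since $\theta'_c-\theta_c=\tau(u_c-\theta_c)/\lambda$, Taylor expansion and summation by parts yield

$$H(\theta')-H(\theta)=\tau\sum_c(\theta_c-u_c)\log\theta_c+O(\tau^2)\ \ge\ \tau\sum_{i<K}i\,\theta_{i+1}\log\frac{\theta_i}{\theta_{i+1}}-O(\tau^2)\ \ge\ c\tau .$$

*Case (b).* This is the construction of Yu & Liu (2026a). Take $z$ as above with $j=1$, and define $x$ by $\chi_x=\chi_z+\tau$. Then $P_v(x)=P_v(z)$ for $v<K$. Steps 3 and 4 apply with $\lambda=1$ and with $J$ equal to the constant $\pm P_1(z)^{-K}$. ∎

### C.2 Proof of Theorem 2

The upper bounds are Theorem 1. For the lower bounds, we use Le Cam's two-point argument with the inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2). For any two parameters and any estimator,

$$\text{the average of the two risks is at least }\ \tfrac1{16}\big(H(\theta)-H(\theta')\big)^2e^{-\mathrm{KL}}. \tag{14}$$

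Take a pair from Lemma C.1, with judges $(\frac12,\Delta)$ and $(\frac12,\lambda\Delta)$. Both judges are in $\mathcal J$. A tree on $v$ vertices has $\bar y_F=2^{1-v}P_v(\theta)$ and $\bar y'_F=2^{1-v}\lambda^{v-1}P_v(\theta')$. So $d_v=0$ for $v<v_*$, and $d_v\le C\tau$ for all $v$.

As $5000\delta\le1/2$, Lemma B.1 bounds the divergence of the graph by $C\tau^2N_{v_*}+C$. The labelled pairs add at most $C\tau^2\mu$ in case (a), and nothing in case (b). Choose

$$\tau=\min\{\tau_0,(N_{2K-r}+\mu)^{-1/2}\}\ \text{ in case (a)},\qquad \tau=\min\{\tau_0,N_K^{-1/2}\}\ \text{ in case (b)}.$$

The total divergence is then at most $C$. So (14) gives the lower bounds $c\min\{1,\psi_r(N_{2K-r}+\mu)\}$ for each $r$, and $c\min\{1,N_K^{-1/(K-1)}\}$. Their maximum is at least $c\Psi$.

For the exponential term, compare the point mass under the judge $(\frac12-\Delta,\Delta)$ with the uniform law on two meanings under $(\frac12-\frac\Delta2,\Delta)$. All tree moments $\bar y_F$ vanish in both models, as one sees by averaging over the label of a leaf. The total divergence is at most $C+C\mu$, and the entropies differ by $\log2$. Thus $R^*(\Theta_K)\ge ce^{-C\mu}$. ∎

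### C.3 Proofs of Corollaries 3 and 4

Let $m=0$. If $N_{2K}\le1$, both sides of Corollary 3 are of constant order. Otherwise use $N_{2K-r}=N_{2K}\delta^{-r}$. For $2\le r\le K-1$,

$$\psi_r(N_{2K-r})=\delta N_{2K}^{-1/r}\le\delta N_{2K}^{-1/(K-1)}=N_{K+1}^{-1/(K-1)},$$

with equality at $r=K-1$. For $r=1$,

$$\psi_1(N_{2K-1})\le C\delta N_{2K}^{-1}\big(\log^2(\mathrm e+N_{2K})+\log^2\delta\big)\le C\delta N_{2K}^{-1/2}+CN_{2K}^{-1}.$$

Also $N_K\ge N_{K+1}$. So the terms $r=0$ and $r=K-1$ dominate (3). The threshold follows from $N_{2K}=n^{2K-(4K-2)\gamma}$ and $N_{K+1}\ge N_{2K}$.

For Corollary 4, the condition on $m$ says that $\mu$ is at least of order $N_K$. It is sufficient because

$$\Psi+e^{-c\mu}\le C\big(N_K^{-1}+\mu^{-1}\big)^{1/(K-1)}. \tag{15}$$

It is necessary because $\Psi\ge\min\{1,(\delta N_K+\mu)^{-1/(K-1)}\}$ and $\delta\to0$. ∎

## D PROOFS FOR CALIBRATION WITHOUT A MARGIN

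### D.1 Proof of Theorem 5

The observable moment $\alpha_F=\mathbb E\prod_{e\in F}A_e$ is the mean of $h_F(\theta;q,D)$ over the law of $\theta$. The identities (2) can be averaged over that law. If $\alpha_{\rm wedge}\ne\alpha_{\rm pair}$, they give

$$q=\frac{\alpha_{\rm claw}-\alpha_{\rm path}}{\alpha_{\rm wedge}-\alpha_{\rm pair}}.$$

Otherwise $\mathbb EV=0$, and $\alpha_{\rm triangle}-\alpha_{\rm path}=D^3\,\mathbb EU$. This is non-zero, because $U=\sum_c\theta_c^3(1-\theta_c)$ vanishes only at point masses. In this case

$$q=\frac{\alpha_{\rm paw}-\alpha_{\rm square}}{\alpha_{\rm triangle}-\alpha_{\rm path}}.$$

With $q$ determined, the triangle and wedge moments of $A-q$ are $D^3\,\mathbb EP_3$ and $D^2\,\mathbb EP_3$. Their ratio is $D$. This proves part 1.

If also $n\ge K$, the star moments of $(A-q)/D$ give $P_2,\dots,P_K$, and hence $\theta$.

The converse is due to Allman et al. (2011). For $n<K$, the pair in Lemma C.1(b) gives the same law under any common judge. For $n=K=3$, the law depends only on the edge, wedge and triangle moments, and no continuous map from an open subset of $\mathbb R^4$ to $\mathbb R^3$ is injective. ∎

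### D.2 Proof of Theorem 6

*Lower bound.* Fix the judge $(\frac12,\Delta)$. Draw the $\theta^{(l)}$ independently and uniformly from the pair in Lemma C.1(b), with $\tau$ as in Appendix C.2. The labelled pairs and the other graphs are independent of prompt $l$. So (14) applies to each prompt and gives the first term.

For the second term, compare two configurations:

- every prompt is uniform on two meanings, with $D=\Delta$ and $q=\frac12-D/2$;
- every prompt is uniform on three meanings, with $D=3\cdot2^{-4/3}\Delta$ and $q=\frac12-D/3$.

For the uniform law on $k$ meanings, the kernel $W-1/k$ has zero tree moments and triangle moment $(k-1)/k^3$. So the two configurations agree on all trees and on the triangle. By Lemma B.1, the total divergence is at most $C(M\delta^4+\mu)$. Apply (14) to each prompt.

*Upper bound.* If $\mu\ge M\delta^4$, apply Theorem 1 to each prompt and use (15).

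Otherwise ignore the labelled pairs, and write $\langle\cdot\rangle$ for the average over prompts. For a candidate $(\theta^{(1)},\dots,\theta^{(M)},q,D)$, let $\varrho_F^{(l)}=T_F^{(l)}(q)-D^{|F|}h_F(\theta^{(l)})$. Define its squared discrepancy as the largest of the following quantities:

- $Mn^{|F|}\langle\varrho_F\rangle^2$, over graphs $F$ with at most four vertices and at most four edges;
- $n^{|F|+1}\langle\varrho_F^2\rangle$, over stars $F$ with at most $K-1$ edges.

Minimize it over $\Theta_K^M\times\mathcal J$ and report the fitted entropies.

Every graph listed has at most one cycle. By Lemma A.1 and independence across prompts, the discrepancy $\xi$ of the truth satisfies $\mathbb E\xi^2\le C$. Put

$$s=\xi\big((M\delta^4)^{-1/2}+N_K^{-1/2}\big).$$

We show that the loss is at most $Cs^{2/(K-1)}$. Jensen's inequality then gives the theorem. We may assume $s\le1/2$.

Name the truth and the minimizer so that $D'\le D$, and define $a$ and $b$ as in Proposition A.4. The expansion in Step 1 of that proof gives $|a|\le2$ and

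$$\big|\langle h_F(\theta)-h_F(\theta';a,b)\rangle\big|\le Csb^{|F|}\quad\text{for }F\text{ in the first list}, \tag{16}$$

$$\big\langle|h_F(\theta)-h_F(\theta';a,b)|\big\rangle\le Cs\quad\text{for }F\text{ in the second list}. \tag{17}$$

By (2) and (16),

$$|a|b^2\langle V'\rangle\le Csb^3,\qquad \big|ab^3\langle U'\rangle+a^2b^2\langle V'\rangle\big|\le Csb^4 .$$

Hence $|a|\langle U'\rangle\le Cs$. Since $U'\ge K^{-3}(1-\theta'_1)\ge(1-P_2')/(2K^3)$, we get $|a|\langle1-P_2'\rangle\le Cs$.

Put $\lambda=a+b$, so that $|\lambda|\le3$ and $a+bW_e=\lambda W_e+a(1-W_e)$. Under $\theta'$ we have $\mathbb E(1-W_e)=1-P_2'$. So, for every $F$ in either list,

$$\big\langle|h_F(\theta';a,b)-\lambda^{|F|}h_F(\theta')|\big\rangle\le C|a|\langle1-P_2'\rangle\le Cs. \tag{18}$$

Apply (16) and (18) to the wedge and to the triangle. This gives $\langle P_3\rangle=\lambda^2\langle P_3'\rangle+O(s)$ and $\langle P_3\rangle=\lambda^3\langle P_3'\rangle+O(s)$. Multiply the first equation by $\lambda$ and subtract the second. As $\langle P_3\rangle\ge K^{-2}$, we obtain $|\lambda-1|\le Cs$.

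Now (17) and (18) give $\langle|P_v-P_v'|\rangle\le Cs$ for $v\le K$. By Newton's identities, $\langle\|e(\theta)-e(\theta')\|\rangle\le Cs$. Finally, Lemma A.2 with $r=K-1$ and the concavity of $x\mapsto x^{2/(K-1)}$ give

$$\big\langle(H(\theta)-H(\theta'))^2\big\rangle\le Cs^{2/(K-1)}.\qquad∎$$
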